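\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Rep}{Rep}
\title{Entry-Private Connected Envy-Freeness\\
up to Logarithmically Many Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

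\begin{abstract}
We study the division of $m$ indivisible goods on a line among $n$ agents
with monotone valuations, under pure differential privacy for one agent's
valuation of one good. For $0<\varepsilon\le1$, we give an
$\varepsilon$-private mechanism that assigns each agent an interval and,
with probability at least $1-\beta$, is envy-free up to
$O(\log(m/\beta)/\varepsilon)$ goods. This removes the factor $n$ from the
bound of \citet{MS25}. It is optimal up to a constant factor when there are
sufficiently many goods.

The main ingredient is a private search method that uses a nonprivate
existence theorem as a black box. It also applies to other constraints.
Suppose a public family of allocations uses $N$ distinct bundles and, for
every monotone profile, contains an allocation that is envy-free up to $r$
goods. Then, for fixed $\varepsilon$ and $\beta$, an entry-private mechanism
achieves envy-freeness up to $r+\operatorname{polylog}(nmN)$ goods within
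that family. Both mechanisms may take exponential time.
\end{abstract}

\section{Introduction}
When the goods to be divided are time slots or offices along a corridor,
each agent should receive a contiguous piece. Such an allocation is called
\emph{connected}. It is \emph{envy-free up to $c$ goods} (EF$c$) if any envy
can be removed by deleting at most $c$ goods from the envied bundle. For
monotone valuations, \citet{BCF22} proved that a connected EF2 allocation
always exists, and \citet{Iga23} improved this to EF1. Both proofs rely on
Sperner's lemma.

\citet{MS25} asked how much of this guarantee survives when the published
allocation must be differentially private. Their \emph{entry-level} notion
protects the way one agent values one good. For fixed privacy and failure
parameters, they obtained connected EF$c$ with $c=O(n\log m)$ and proved a
lower bound of $\Omega(\log m)$.

\citet{Dup26} reduced the dependence on $n$ by giving up connectivity and
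assuming additive utilities. His bound is $O(\sqrt n+\log^3m)$, and it
becomes polylogarithmic when the item values come from a public alphabet of
polynomial size. His algorithms privatize, step by step, two nonprivate
procedures: partial coloring and envy-cycle elimination. Neither procedure
produces intervals, and the factor-$n$ gap for connected allocations
remained.

\paragraph{Connected envy-freeness.}
We close this gap. For arbitrary real-valued monotone valuations, our
entry-private mechanism achieves connected EF$c$ with
\[
 c=O\!\left(\frac{\log(m/\beta)}{\varepsilon}\right)
\]
with probability at least $1-\beta$ (Theorem~\ref{thm:main}). For
sufficiently many goods, this is the optimal dependence on all four
parameters (Theorem~\ref{thm:lower}). It also improves the deletion bounds
of \citet{Dup26} for ordinary envy-freeness. It provides neither his
consensus guarantee nor the polynomial running time of his alphabet
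mechanism.

The mechanism does not follow the proof of Sperner's lemma. It only needs a
fair allocation to exist for a certain truncation of the valuations, and it
can search any public family of connected outcomes
(Theorem~\ref{thm:transfer}). For example, it can divide both the agents and
the goods into groups of prescribed sizes and intervals, respectively
(Corollary~\ref{cor:groups}).

\paragraph{Arbitrary public constraints.}
A second construction dispenses with the line. It applies to any public
family of allocations that contains a fair allocation for the truncated
valuations. Its additional cost is polylogarithmic in the instance size and
in the number $N$ of distinct \emph{bundles} (Theorem~\ref{thm:general}).
In comparison, the usual bound for the exponential mechanism is the
logarithm of the number of \emph{allocations}, which can be of order
$n\log N$.

\begin{table}[ht]
\centering
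\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Previous upper bound & New upper bound & Lower bound\\
\midrule
Connected, monotone & $O(n\log m)$\,$^{a}$
 & $O(\log m)$ & $\Omega(\log m)$\,$^{a}$\\
Unrestricted, additive & $O(\sqrt n+\log^3m)$\,$^{b}$
 & $O(\log m)$ & $\Omega(\log n)$\,$^{b}$\\
Public family, monotone & ---
 & $r+O(\log n\,\log^2(nmN))$ & ---\\
\bottomrule
\end{tabular}
\caption{Deletions needed for EF$c$ under entry-level privacy, with
$\varepsilon$ and $\beta$ small constants. The lower bounds require
sufficiently many goods. In the last row, the family has $N$ distinct
bundles and contains an EF$r$ allocation for every monotone profile.
Sources: $^{a}$\citet{MS25}; $^{b}$\citet{Dup26}.}
\end{table}

\subsection{Technical overview}

\paragraph{Private search.}
For each agent, we independently sample a secret set of allocations that she
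accepts, called her \emph{filter}. We publish the first allocation, in a
fixed order, that lies in every filter. Fix the filters of all agents but
one. About the remaining filter, the output then reveals only that one
allocation was accepted and that certain others were rejected. It suffices
to protect events of this form, and the privacy cost is then independent of
$n$. This property is preserved under intersections and, up to a factor of
three, under unions of a random number of copies.

\paragraph{Checking many bundles with local tests.}
An agent's filter must decide whether some level $\lambda$ separates her own
bundle from all the others. Suppose first that $\lambda$ is public. Define
the \emph{excess} of a set as the number of deletions that bring its value
down to $\lambda$. Excess is superadditive for every monotone valuation.

We privately cut the line into blocks whose excess is a constant multiple of
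the permitted excess of a bundle. A fair bundle then meets at most two
blocks. By superadditivity, the bundles starting in one block can be covered
by eight intervals of small excess. Each block therefore needs only one of
polynomially many certificates, and each good influences the tests of only
two blocks.

\paragraph{Hiding the level.}
The level is an arbitrary real number, and we never release it. Instead,
each pair of adjacent blocks privately chooses a \emph{benchmark} interval
that plays the role of $\lambda$ in its local comparisons. The blocks and
benchmarks form a finite \emph{sketch}. We weight each sketch by the
supremum of its weights over all real $\lambda$. This preserves privacy,
because the supremum ranges over a public set. It also preserves accuracy,
because on any fixed input only polynomially many levels behave differently.

\paragraph{Arbitrary public constraints.}
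Without a line, we certify an agent's preference by arranging the bundles in
a binary heap with her bundle at the root. Each good then enters at most
three comparisons of a certificate. It may still enter many comparisons of
\emph{rejected} certificates. Rare random vetoes give those rejections an
explanation that is independent of the data, which bounds the privacy loss.

\subsection{Related work}
The truncated valuations, and the way we turn their comparisons into scores
of sensitivity one, are due to \citet{MS25}. Excess is the score underlying
the shifted inverse mechanism of \citet{FDY22}. \citet{Dup26} identified the
sensitivity of an agent's scale as an obstacle and hid it using noisy ranks.
Our sketches serve the same purpose without additivity.

The geometric repetition in Lemma~\ref{lem:rep} adapts the private selection
method of \citet{LT19} to random sets. Cutting a line by repeated sparse
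vector tests is due to \citet{DNRR15}. Normalizing a pointwise supremum of
distributions is the construction of \citet{Sht87}, and \citet{BCSZ18} use a
related envelope to extend private algorithms. Our accounting for failed
tests in Lemma~\ref{lem:disjoint} is close in spirit to \citet{KMS21} and
\citet{CL23}, who work with approximate privacy.

\section{Preliminaries}
Write $[m]=\{1,\ldots,m\}$. Throughout, $n,m,k\ge2$, $0<\varepsilon\le1$,
and $0<\beta<1/2$ are public. Logarithms are natural unless a base is shown.
An \emph{interval} is a possibly empty set of consecutive goods. There are
at most $m^2$ intervals.

\subsection{Fairness}
A \emph{valuation} is a function $v:2^{[m]}\to\mathbb R_{\ge0}$ with
$v(\varnothing)=0$ and $v(S)\le v(S')$ whenever $S\subseteq S'$. Thus all
valuations in this paper are monotone. For an integer $t\ge0$, define the
\emph{truncation}
\[
 v^{-t}(S)=\min_{|R|\le t}v(S\setminus R).
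\]
This is again a valuation, and $(v^{-t})^{-t'}=v^{-(t+t')}$ for $t,t'\ge0$.
For integers $t<0$, we set $v^{-t}(S)=+\infty$.

An \emph{outcome} consists of an ordered partition $(A_1,\ldots,A_k)$ of
$[m]$, with empty bundles allowed, and a map $\pi:[n]\to[k]$. We call
$A_{\pi(i)}$ the \emph{own bundle} of agent $i$. An \emph{allocation} is an
outcome with $k=n$ and $\pi(i)=i$. An outcome is \emph{connected} if all its
bundles are intervals. It is \emph{EF$c$ for agent $i$} if
\[
 v_i(A_{\pi(i)})\ge v_i^{-c}(A_j)\qquad\text{for all }j\in[k],
\]
and it is EF$c$ if this holds for every agent.

\begin{theorem}[\citealp{BCF22}]\label{thm:exist}
Every profile of monotone valuations admits a connected EF2 allocation.
\end{theorem}

\subsection{Differential privacy}
Write $v\sim_g v'$ if $v(S)=v'(S)$ for every set $S$ that avoids good $g$.
Following \citet{MS25}, two profiles are \emph{entry-adjacent} if they differ
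only in one agent's valuation, and her two valuations satisfy $v\sim_gv'$
for some $g$. For additive utilities, this means that one matrix entry
changes. A mechanism $\mathcal M$ is \emph{entry-level $\varepsilon$-DP} if
\[
 \Prob[\mathcal M(V)\in\mathcal E]\le
 e^\varepsilon\,\Prob[\mathcal M(V')\in\mathcal E]
\]
for all entry-adjacent profiles $V,V'$ and all events $\mathcal E$. Only the
final outcome is published.

Two nonnegative numbers are \emph{within $e^a$} if each is at most $e^a$
times the other. If two weight functions on a finite set are pointwise
within $e^a$, then their normalizations are pointwise within $e^{2a}$. This
is the privacy argument for the exponential mechanism \citep{MT07}.

\subsection{Comparisons of low sensitivity}
A function $f$ of a valuation is \emph{$S$-local} if, whenever $v\sim_gv'$,
we have $|f(v)-f(v')|\le1$ for $g\in S$ and $f(v)=f(v')$ for $g\notin S$.
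For integers $a,b\ge0$ and sets $P,Q$, define
\[
 \gap_{a,b}(P,Q)=\min\bigl\{t\in\mathbb Z_{\ge0}:
       v^{-(a-t)}(P)\ge v^{-(b+t)}(Q)\bigr\}.
\]
The inequality in this definition holds for $t>a$, and it remains true when
$t$ increases.

\begin{lemma}[Truncated comparisons]\label{lem:gap}
If $v\sim_gv'$, then for every integer $t$ and every set $S$,
\begin{equation}\label{eq:interlace}
 (v')^{-(t+1)}(S)\le v^{-t}(S).
\end{equation}
Consequently, $\gap_{a,b}(P,Q)$ is $(P\cup Q)$-local.
\end{lemma}
\begin{proof}
For $t<0$ there is nothing to prove. For $t\ge0$ and any $R$,
\[
 v'(S\setminus(R\cup\{g\}))=v(S\setminus(R\cup\{g\}))\le v(S\setminus R),
\]
which gives \eqref{eq:interlace}. If the gap for $v$ equals $t$, applying
\eqref{eq:interlace} in both directions yields
\[
 (v')^{-(a-t-1)}(P)\ge v^{-(a-t)}(P)\ge v^{-(b+t)}(Q)
 \ge (v')^{-(b+t+1)}(Q).
\]
So the gap for $v'$ is at most $t+1$, and the reverse bound is symmetric.
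Finally, the gap depends only on the values of subsets of $P\cup Q$.
\end{proof}

\section{Private search}\label{sec:search}
Fix a public finite nonempty set $\Omega$ with a public total order. Two
random subsets $F,F'$ of $\Omega$ are \emph{$a$-close} if
\[
 \Prob[X\subseteq F,\ F\cap Y=\varnothing]
 \quad\text{and}\quad
 \Prob[X\subseteq F',\ F'\cap Y=\varnothing]
\]
are within $e^a$ for all $X,Y\subseteq\Omega$ with $|X|\le1$. A
\emph{filter} assigns a random subset $F(v)\subseteq\Omega$ to each
valuation. It is \emph{$a$-private} if $F(v)$ and $F(v')$ are $a$-close
whenever $v\sim_gv'$ for some $g$. This is weaker than privacy of the entire
set, which we never publish.

The main result of this section is that the privacy costs of different
agents' filters do not add up.

\begin{proposition}[Private search]\label{prop:search}
Let $F_1,\ldots,F_n$ be $\varepsilon$-private filters. Sample
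$F_1(v_1),\ldots,F_n(v_n)$ independently. Return the first element of their
intersection, or a fixed element of $\Omega$ if the intersection is empty.
This mechanism is entry-level $\varepsilon$-DP.
\end{proposition}

We derive it from two composition rules.

\begin{lemma}[Intersections and mixtures]\label{lem:rules}
\emph{(i)} Suppose $F_j$ and $F_j'$ are $a_j$-close for $j\in[p]$, and each
of the two families is independent. Then $\bigcap_jF_j$ and $\bigcap_jF_j'$
are $(\sum_ja_j)$-close.

\emph{(ii)} Suppose the laws of two random indices $\sigma,\sigma'$ are
pointwise within $e^a$, and $F_z,F'_z$ are $b$-close for each fixed index
$z$. Then $F_\sigma$ and $F'_{\sigma'}$, sampled with fresh randomness, are
$(a+b)$-close.
\end{lemma}
\begin{proof}
For (i), replace one set at a time. Condition on the intersection $G$ of the
other sets. The event in the definition is impossible unless $X\subseteq G$.
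In that case it says that $X\subseteq F_j$ and
$F_j\cap(Y\cap G)=\varnothing$, so replacing $F_j$ costs a factor of at most
$e^{a_j}$. For (ii), condition on the index and compare the two sums term by
term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
On adjacent profiles, only one agent's filter changes its law. By
Lemma~\ref{lem:rules}(i), the two intersections are $\varepsilon$-close. The
first element is $x$ exactly when $x$ is present and all its predecessors
are absent. Emptiness corresponds to $X=\varnothing$ and $Y=\Omega$. The
probability of each output is a sum of probabilities of such events.
\end{proof}

The next operation amplifies a filter that accepts a desired outcome only
rarely. For $M>0$, let $\Rep_M(F)$ be the union of $K$ independent copies of
$F$, where
\[
 \Prob[K=j]=\frac{M^j}{(1+M)^{j+1}},\qquad j=0,1,\ldots.
\]
Thus $\E K=M$. The privacy cost of this operation does not depend on $M$.

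\begin{lemma}[Repetition]\label{lem:rep}
If $F,F'$ are $a$-close, then $\Rep_M(F),\Rep_M(F')$ are $3a$-close.
Moreover, for all $x\in\Omega$ and $Y\subseteq\Omega$,
\[
 \Prob[x\notin\Rep_M(F)]=\frac1{1+M\,\Prob[x\in F]},\qquad
 \Prob[\Rep_M(F)\cap Y\ne\varnothing]\le M\,\Prob[F\cap Y\ne\varnothing].
\]
\end{lemma}
\begin{proof}
Put $H=\Prob[F\cap Y\ne\varnothing]$ and
$\mu=\Prob[x\in F,\ F\cap Y=\varnothing]$. Splitting according to the first
element of $F\cap Y$ expresses $H$ as a sum of probabilities covered by the
definition of closeness. Hence $H$ and $\mu$ are each within $e^a$ of their
primed versions. Since $\E z^K=1/(1+M(1-z))$ for $z\in[0,1]$,
\begin{equation}\label{eq:avoid}
 \Prob[\Rep_M(F)\cap Y=\varnothing]=\frac1{1+MH}.
\end{equation}
Subtracting the same identity for $Y\cup\{x\}$ gives
\[
 \Prob[x\in\Rep_M(F),\ \Rep_M(F)\cap Y=\varnothing]
 =\frac{M\mu}{(1+MH)(1+M(H+\mu))}.
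\]
Each of the three factors changes by at most $e^a$. The two accuracy
statements follow from \eqref{eq:avoid}.
\end{proof}

\section{Connected envy-freeness}\label{sec:connected}

\begin{theorem}[Private connected envy-freeness]\label{thm:main}
For monotone valuations, there is an entry-level $\varepsilon$-DP mechanism
that always returns a connected allocation and, with probability at least
$1-\beta$, achieves EF$c$ with $c=O(\log(m/\beta)/\varepsilon)$.
\end{theorem}

We prove a more general statement. For the rest of this section, set
\begin{equation}\label{eq:params}
 \alpha=\frac{\varepsilon}{66},\qquad
 s=\left\lceil\frac2\alpha\log\frac{192\,n^2m^{23}}{\beta^2}\right\rceil
  =O\!\left(\frac{\log(nm/\beta)}{\varepsilon}\right).
\end{equation}
We have not optimized the constants.

\begin{theorem}[From existence to privacy on a line]\label{thm:transfer}
Let $\Omega$ be a public nonempty family of connected outcomes, and let
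$r\ge0$ be a public integer. There is a mechanism with outputs in $\Omega$
that is entry-level $\varepsilon$-DP on all monotone profiles and has the
following property. If $\Omega$ contains an EF$r$ outcome for
$(v_1^{-s},\ldots,v_n^{-s})$, then the output is EF$(r+7s)$ for
$(v_1,\ldots,v_n)$ with probability at least $1-\beta$.
\end{theorem}

By Proposition~\ref{prop:search}, it is enough to construct a suitable
filter for one agent. Fix an agent with valuation $v$, and put $q=s+r$.

\subsection{Excess and short covers}
For a real \emph{level} $\lambda\ge0$, define the \emph{excess} of a set by
\[
 \ex_\lambda(S)=\min\{t\in\mathbb Z_{\ge0}:v^{-t}(S)\le\lambda\}.
\]
Excess is nondecreasing in $S$, and adding one good increases it by at most
one. By \eqref{eq:interlace}, it is $S$-local. For disjoint sets $S,S'$,
\begin{equation}\label{eq:super}
 \ex_\lambda(S\cup S')\ge\ex_\lambda(S)+\ex_\lambda(S').
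\end{equation}
Indeed, suppose $v((S\cup S')\setminus R)\le\lambda$. By monotonicity, both
$S\setminus R$ and $S'\setminus R$ have value at most $\lambda$. Hence
$|R\cap S|\ge\ex_\lambda(S)$ and $|R\cap S'|\ge\ex_\lambda(S')$.

A \emph{block sequence} is a partition of $[m]$ into nonempty intervals
$B_1,\ldots,B_p$, listed from left to right. Its \emph{windows} are
$W_\ell=B_\ell\cup B_{\ell+1}$, where $B_{p+1}=\varnothing$. Each good
belongs to at most two windows. The sequence is \emph{balanced at $\lambda$}
if
\[
 \ex_\lambda(B_\ell)\le4q\quad\text{for all }\ell\le p,\qquad
 \ex_\lambda(B_\ell)>q\quad\text{for all }\ell<p.
\]
A nonempty bundle \emph{starts} in the block containing its leftmost good.

\begin{lemma}[Eight intervals suffice]\label{lem:cover}
Suppose a block sequence is balanced at $\lambda$, and every bundle of a
connected outcome has excess at most $q$. For each $\ell$, there are at most
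eight subintervals of $W_\ell$, each of excess at most $q$, such that every
bundle starting in $B_\ell$ is contained in one of them.
\end{lemma}
\begin{proof}
At most one bundle starts in $B_\ell$ and extends beyond it. If this bundle
also extended beyond $B_{\ell+1}$, then $\ell+1<p$ and the bundle would
contain a block of excess greater than $q$. So it lies in $W_\ell$, and we
use it as one of the intervals.

The other bundles starting in $B_\ell$ are consecutive and lie inside
$B_\ell$. Merge them into runs from left to right, beginning a new run
whenever the next bundle would raise the excess above $q$. Each run has
excess at most $q$, and the union of two consecutive runs has excess at least
$q+1$. Eight runs would give four disjoint such unions. By \eqref{eq:super},
this would force $\ex_\lambda(B_\ell)\ge4(q+1)$. So there are at most seven
runs.
\end{proof}

\subsection{Describing a public level}
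We next describe a fixed level $\lambda$ by finitely many intervals. For a
window $W$ and an interval $J\subseteq W$, let $\loss_{\lambda,W}(J)$ be the
least integer $t\ge0$ such that
\begin{itemize}
\item[(B1)] $\ex_\lambda(J)\le q+s+t$, and
\item[(B2)] $\gap_{q+4s,\,q+4s}(J,K)\le t$ for every interval
 $K\subseteq W$ with $\ex_\lambda(K)\le q+s-t$.
\end{itemize}
Both conditions hold for large $t$ and remain true when $t$ increases. A
small loss means that $J$ is nearly the most valuable interval of the window
among those below level $\lambda$.

\begin{lemma}[Benchmarks]\label{lem:bench}
The function $\loss_{\lambda,W}(J)$ is $W$-local, and some interval
$J\subseteq W$ has loss zero. If $\loss_{\lambda,W}(J)\le s$, then for every
interval $K\subseteq W$,
\begin{align}
 \ex_\lambda(K)\le q&\ \Longrightarrow\ \gap_{q+3s,\,q+5s}(J,K)=0,
 \label{eq:complete}\\
 \gap_{q+3s,\,q+5s}(J,K)\le s&\ \Longrightarrow\ v^{-(q+6s)}(K)\le\lambda.
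 \label{eq:sound}
\end{align}
\end{lemma}
\begin{proof}
The loss depends only on the values of subsets of $W$. Suppose (B1) and (B2)
hold for $v$ with parameter $t$, and let $v\sim_gv'$. Then (B1) holds for
$v'$ with parameter $t+1$. If $K$ has excess at most $q+s-t-1$ under $v'$,
it has excess at most $q+s-t$ under $v$. Its gap is therefore at most $t$
under $v$ and at most $t+1$ under $v'$. This proves (B2) for $v'$ with
parameter $t+1$, and locality follows by symmetry.

Among intervals in $W$ of excess at most $q+s$, choose $J$ maximizing
$v^{-(q+4s)}(J)$. The empty interval is a candidate, so $J$ exists. It has
loss zero.

Finally, suppose the two conditions hold with $t=s$. If
$\ex_\lambda(K)\le q$, then (B2) gives $v^{-(q+3s)}(J)\ge v^{-(q+5s)}(K)$,
which is \eqref{eq:complete}. The hypothesis of \eqref{eq:sound} and (B1)
together give $v^{-(q+6s)}(K)\le v^{-(q+2s)}(J)\le\lambda$.
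\end{proof}

Algorithm~\ref{alg:describe} chooses the blocks by sparse vector tests and
then chooses one benchmark per window. Write $P_\lambda$ for its output law.

\begin{algorithm}[H]
\caption{Blocks and benchmarks at a fixed level}
\label{alg:describe}
\small
\begin{algorithmic}[1]
\Require A valuation $v$ and a level $\lambda\ge0$.
\Ensure A block sequence $(B_\ell)$ and intervals $J_\ell\subseteq W_\ell$.
\State Draw independent Laplace variables
 $\theta_1,\ldots,\theta_m,\xi_1,\ldots,\xi_m$ of scale $1/\alpha$.
\State $a\gets1$.
\For{$b=1,\ldots,m$}
 \If{$b=m$ or $\ex_\lambda(\{a,\ldots,b\})+\xi_b\ge q+2s+\theta_a$}
  \State Make $\{a,\ldots,b\}$ the next block and set $a\gets b+1$.
 \EndIf
\EndFor
\State Independently for each $\ell$, draw an interval
 $J_\ell\subseteq W_\ell$ with probability proportional to
 $\exp(-\alpha\loss_{\lambda,W_\ell}(J_\ell))$.
\end{algorithmic}
\end{algorithm}

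\begin{lemma}[A fixed level]\label{lem:fixed}
For each fixed $\lambda$, the laws $P_\lambda$ for $v\sim_gv'$ are pointwise
within $e^{7\alpha}$. Except with probability
$2me^{-\alpha s/2}+m^3e^{-\alpha s}$, the block sequence is balanced at
$\lambda$ and every benchmark has loss at most $s$.
\end{lemma}
\begin{proof}
\emph{Privacy.}
Fix a block sequence. Different blocks use different Laplace variables, so
its probability is a product with one factor per block. The factor for
$\{a,\ldots,b\}$ is the probability that a scan starting at $a$ stops at
$b$. It depends only on the values of subsets of this block. Hence only the
factor of the block containing $g$ can change.

For that block, every tested excess changes by at most one. Take noise
values for which the scan stops at $b$ under $v$. After increasing
$\theta_a$ by one and $\xi_b$ by two, the scan stops at $b$ under $v'$. This
translation changes the noise density by a factor of at most $e^{3\alpha}$.
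The same argument applies with $v$ and $v'$ exchanged.

Given the blocks, $g$ lies in at most two windows. By Lemma~\ref{lem:bench},
each of their benchmark laws changes by at most $e^{2\alpha}$, and the other
benchmark laws are unchanged.

\emph{Accuracy.}
Except with probability $2me^{-\alpha s/2}$, all Laplace variables have
absolute value at most $s/2$. On this event, each block other than the last
has excess at least $q+s>q$. Removing the last good from any block leaves a
set of excess less than $q+3s$, so the block has excess at most
$q+3s\le4q$. Finally, each of the at most $m$ windows has at most $m^2$
candidate benchmarks, one of which has loss zero. Thus some chosen benchmark
has loss greater than $s$ with probability at most $m^3e^{-\alpha s}$.
\end{proof}

\subsection{Hiding the level}
A \emph{sketch} is a pair $\sigma=(I,z)$, where $I$ is an interval and $z$
is a block sequence with one subinterval in each window. The interval $I$ is
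a proposal for the agent's own bundle. The set of sketches is finite and
public. We measure how far $I$ falls short of level $\lambda$ by
\[
 d_\lambda(I)=\min\{t\in\mathbb Z_{\ge0}:v^{-(s-t)}(I)\ge\lambda\}.
\]
This quantity is $I$-local by \eqref{eq:interlace}, and $d_\lambda(I)\le s$
implies $v(I)\ge\lambda$. Define
\begin{equation}\label{eq:sketchlaw}
 w_\lambda(I,z)=e^{-\alpha d_\lambda(I)}P_\lambda(z),\qquad
 Q_v(\sigma)=\frac1{Z_v}\sup_{\lambda\ge0}w_\lambda(\sigma),
\end{equation}
where $Z_v$ makes $Q_v$ a probability distribution. Call a sketch \emph{good
at $\lambda$} if $d_\lambda(I)\le s$, its blocks are balanced at $\lambda$,
and all its benchmarks have loss at most $s$ at $\lambda$.

\begin{lemma}[A private sketch]\label{lem:sketch}
The law \eqref{eq:sketchlaw} has the following properties.
\begin{itemize}
\item[(i)] If $v\sim_gv'$, then $Q_v$ and $Q_{v'}$ are pointwise within
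 $e^{16\alpha}$.
\item[(ii)] The probability that the sketch is good at no level is at most
 $8m^8e^{-\alpha s/2}$.
\item[(iii)] For each interval $I^*$, with probability at least $1/(8m^5)$
 the sketch has $I=I^*$ and is good at $\lambda^*=v^{-s}(I^*)$.
\end{itemize}
\end{lemma}
\begin{proof}
For each fixed real $\lambda$, Lemma~\ref{lem:fixed} and the locality of
$d_\lambda$ show that $w_\lambda(\sigma)$ changes by at most $e^{8\alpha}$.
The supremum is over the same set for both valuations, so it obeys the same
bound. Normalizing gives (i).

For the other claims, fix $v$. Both $w_\lambda$ and goodness at $\lambda$
depend on $\lambda$ only through its comparisons with the numbers
$v^{-t}(K)$, where $K$ is an interval and $0\le t\le m$. These comparisons
divide the levels into at most $2(m+1)m^2+1\le4m^3$ classes. Choose a set
$\mathcal L$ containing one level from each class. Then
\begin{equation}\label{eq:supsum}
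 \sup_{\lambda\ge0}w_\lambda(\sigma)
 \le\sum_{\lambda\in\mathcal L}w_\lambda(\sigma).
\end{equation}
Each $w_\lambda$ has total mass at most $m^2$. Also, $w_0$ has total mass at
least one, because $d_0(I)=0$ for every $I$. Hence $1\le Z_v\le4m^5$.

Fix $\lambda$ and $I$. By Lemma~\ref{lem:fixed}, the total $w_\lambda$-weight
of the sketches $(I,z)$ that are not good at $\lambda$ is at most
\[
 e^{-\alpha s}+2me^{-\alpha s/2}+m^3e^{-\alpha s}
 \le2m^3e^{-\alpha s/2}\le\tfrac12.
\]
The first term accounts for the case $d_\lambda(I)>s$. Summing over $I$ and
$\lambda\in\mathcal L$, and using \eqref{eq:supsum} and $Z_v\ge1$, proves
(ii).

For (iii), we have $d_{\lambda^*}(I^*)=0$. The sketches with $I=I^*$
therefore have total $w_{\lambda^*}$-weight one, and those good at
$\lambda^*$ have weight at least $1/2$. Taking the supremum can only increase
these weights. Dividing by $Z_v\le4m^5$ gives the claim.
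\end{proof}

\subsection{The allocation mechanism}
Fix a sketch. For each block index $\ell$, define a random set
$T_\ell\subseteq\Omega$ as follows. Draw $K_1,\ldots,K_8$ independently and
uniformly from the subintervals of $W_\ell$. \emph{Retain} this tuple with
probability
\[
 \tfrac12e^{-\alpha\Delta},\qquad\text{where}\quad
 \Delta=\max_{j\in[8]}\gap_{q+3s,\,q+5s}(J_\ell,K_j).
\]
If the tuple is retained, $T_\ell$ consists of the outcomes in which every
bundle starting in $B_\ell$ is contained in some $K_j$. Otherwise
$T_\ell=\varnothing$. This test does not refer to a level.

\begin{algorithm}[H]
\caption{One trial $G(v)$ of an agent's filter}
\label{alg:trial}
\small
\begin{algorithmic}[1]
\Require The agent's valuation $v$.
\Ensure A random subset of $\Omega$.
\State Draw a sketch $(I,(B_\ell,J_\ell)_{\ell\le p})$ from $Q_v$.
\State Independently for each $\ell\le p$, sample
 $U_\ell=\Rep_{4m^{17}}(T_\ell)$.
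\State \Return the outcomes in $U_1\cap\cdots\cap U_p$ in which the agent's
 own bundle is $I$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[An agent's filter]\label{prop:filter}
The filter $F(v)=\Rep_{32nm^5/\beta}(G(v))$ is $\varepsilon$-private. Each
fixed $x^*\in\Omega$ that is EF$r$ for the agent under $v^{-s}$ belongs to
$F(v)$ with probability at least $1-\beta/(2n)$. Also, with probability at
least $1-\beta/(2n)$, every member of $F(v)$ is EF$(r+7s)$ for the agent
under $v$.
\end{proposition}
\begin{proof}
\emph{Privacy.}
Let $v\sim_gv'$ and fix a sketch. For a fixed tuple, $\Delta$ is
$W_\ell$-local by Lemma~\ref{lem:gap}. The probability of retaining the tuple
thus changes by a factor of at most $e^\alpha$. So does the probability of
discarding it, since for $\Delta\ge0$,
\[
 \frac{1-\frac12e^{-\alpha(\Delta+1)}}{1-\frac12e^{-\alpha\Delta}}
 \le2-e^{-\alpha}\le e^\alpha.
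\]
The two versions of $T_\ell$ are therefore $\alpha$-close, and they have the
same law if $g\notin W_\ell$. By Lemma~\ref{lem:rep}, the two versions of
$U_\ell$ are $3\alpha$-close. At most two windows contain $g$, so
Lemma~\ref{lem:rules}(i) shows that the returned sets are $6\alpha$-close for
this sketch. Lemmas~\ref{lem:sketch}(i) and~\ref{lem:rules}(ii) then make $G$
a $22\alpha$-private filter. One more application of Lemma~\ref{lem:rep}
gives privacy $66\alpha=\varepsilon$.

\emph{The fair outcome is accepted.}
Let $I^*$ be the agent's own bundle in $x^*$, and put
$\lambda^*=v^{-s}(I^*)$. The assumption on $x^*$ says that each of its
bundles has excess at most $s+r=q$ at level $\lambda^*$. By
Lemma~\ref{lem:sketch}(iii), with probability at least $1/(8m^5)$ the sketch
has $I=I^*$ and is good at $\lambda^*$. Condition on such a sketch.

For each block, Lemma~\ref{lem:cover} supplies a covering tuple, which we pad
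with empty intervals if necessary. By \eqref{eq:complete}, this tuple has
$\Delta=0$. Hence $\Prob[x^*\in T_\ell]\ge1/(2m^{16})$, and
Lemma~\ref{lem:rep} gives $\Prob[x^*\notin U_\ell]\le1/(2m)$. There are at
most $m$ blocks, so $x^*$ lies in every $U_\ell$ with probability at least
$1/2$. Removing the conditioning,
\[
 \Prob[x^*\in G(v)]\ge\frac1{16m^5}.
\]
Lemma~\ref{lem:rep} now gives $\Prob[x^*\notin F(v)]\le\beta/(2n)$.

\emph{Unfair outcomes are rejected.}
One execution of Algorithm~\ref{alg:trial} draws at most $4m^{18}$ tuples in
expectation. It therefore retains a tuple with $\Delta>s$ with probability at
most $2m^{18}e^{-\alpha s}$. Suppose that this does not happen and that the
sketch is good at some level $\lambda$.

Take any outcome in $G(v)$. Each nonempty bundle $A_j$ starts in some block,
so it is contained in an interval $K$ of a tuple retained for that block. By
monotonicity, \eqref{eq:sound}, and $d_\lambda(I)\le s$,
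\[
 v^{-(q+6s)}(A_j)\le v^{-(q+6s)}(K)\le\lambda\le v(I).
\]
Empty bundles are never envied. Since $I$ is the agent's own bundle and
$q+6s=r+7s$, the outcome is EF$(r+7s)$ for her.

By Lemma~\ref{lem:sketch}(ii), the probability that $G(v)$ contains an
outcome violating this guarantee is at most
\[
 8m^8e^{-\alpha s/2}+2m^{18}e^{-\alpha s}\le3m^{18}e^{-\alpha s/2}.
\]
For $F(v)$, Lemma~\ref{lem:rep} multiplies this bound by $32nm^5/\beta$. The
result is at most $\beta/(2n)$ by \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Proposition~\ref{prop:search} to the agents' filters from
Proposition~\ref{prop:filter}. Privacy holds on every profile. Now suppose
that $x^*\in\Omega$ is EF$r$ for the truncated profile. A union bound over
$2n$ events shows that, with probability at least $1-\beta$, every agent's
filter contains $x^*$ and contains only outcomes that are EF$(r+7s)$ for her.
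The intersection is then nonempty, and its first element is EF$(r+7s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\ge m$, a fixed allocation into singletons and empty bundles is
connected and EF1. Otherwise, let $\Omega$ be the family of all connected
allocations and let $r=2$. The valuations $v_i^{-s}$ are monotone, so
Theorem~\ref{thm:exist} verifies the hypothesis of
Theorem~\ref{thm:transfer}. Since $n<m$, we have
$2+7s=O(\log(m/\beta)/\varepsilon)$.
\end{proof}

Other existence theorems can be substituted directly. \citet{GIMS26} prove
that, for monotone valuations and any prescribed positive group sizes
$n_1+\cdots+n_k=n$, there is a connected EF1 outcome with
$|\pi^{-1}(j)|=n_j$ for all $j$. Taking $r=1$ in Theorem~\ref{thm:transfer}
gives the following.

\begin{corollary}[Groups of prescribed sizes]\label{cor:groups}
For monotone valuations and public group sizes, there is an entry-level
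$\varepsilon$-DP mechanism that forms groups of these sizes and assigns an
interval to each group. With probability at least $1-\beta$, the outcome is
EF$c$ with $c=O(\log(nm/\beta)/\varepsilon)$.
\end{corollary}

\section{Envy-freeness under public constraints}\label{sec:general}
We now allow bundles of any shape.

\begin{theorem}[From existence to privacy in general]\label{thm:general}
Let $\Omega$ be a public nonempty family of outcomes with $k$ bundles each,
using $N$ distinct bundles in total, and let $r\ge0$ be a public integer.
There are a public integer
\[
 s=O\!\left(\frac{\log^2(nkmN/\beta)}{\varepsilon}\right)
\]
and a mechanism with outputs in $\Omega$, entry-level $\varepsilon$-DP on all
monotone profiles, with the following property. If $\Omega$ contains an EF$r$
outcome for $(v_1^{-s},\ldots,v_n^{-s})$, then the output is
EF$(r+2s\lfloor\log_2k\rfloor)$ with probability at least $1-\beta$.
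\end{theorem}

The hypothesis holds automatically if $\Omega$ contains an EF$r$ outcome for
every monotone profile. The number $N$ is polynomial in $m$ when, for
example, bundles are rectangles in a grid or unions of a bounded number of
intervals.

\subsection{Selecting tests with disjoint supports}
Parallel composition applies to tests on disjoint parts of the data that are
chosen in advance. The next lemma lets the search choose those parts.

\begin{lemma}[Disjoint tests]\label{lem:disjoint}
Let $\mathcal T$ be a public set of $T\ge1$ tests. Each test $\tau$ has a
public support $S_\tau\subseteq[m]$ and a nonnegative $S_\tau$-local loss
$L_\tau$. Suppose that each element of a public finite set $\Omega'$ is
assigned a public subset of $\mathcal T$ with pairwise disjoint supports.

There are an $\varepsilon$-private filter on $\Omega'$ and an integer
$s_0=O(\log^2(mT/\beta)/\varepsilon)$, depending only on
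$m,T,\varepsilon,\beta$, such that the following holds with probability at
least $1-\beta$. The filter contains every element whose tests all have loss
zero, and it contains no element with a test of loss greater than $s_0$.
\end{lemma}
\begin{proof}
Set
\[
 \eta=\frac{\beta}{3m(T+1)},\qquad
 \gamma=\frac{\varepsilon}{1+\log(1/\eta)},\qquad
 y_0=\log\frac{3T}{\beta},\qquad y_\tau=y_0e^{-\gamma L_\tau}.
\]
Each test \emph{passes} with probability $1-e^{-y_\tau}$. For each
$g\in[m]$ and $\tau\in\mathcal T\cup\{\bot\}$, a \emph{veto} $(g,\tau)$ is
active with probability $\eta$. An active veto cancels every test other than
$\tau$ whose support contains $g$. All these coins are independent. The
filter $F$ consists of the elements whose tests all pass and are not
cancelled.

\emph{Accuracy.}
Take $s_0=\lceil\gamma^{-1}\log(3Ty_0/\beta)\rceil$. Some veto is active
with probability at most $\beta/3$. Some test of loss zero fails with
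probability at most $Te^{-y_0}=\beta/3$. Some test of loss greater than $s_0$
passes with probability at most $Ty_0e^{-\gamma s_0}\le\beta/3$.

\emph{Privacy.}
Fix $v\sim_gv'$ and sets $X,Y\subseteq\Omega'$ with $|X|\le1$. Call a test
\emph{affected} if its support contains $g$. Each element of $\Omega'$ has at
most one affected test. Let $\tau^*$ be the affected test of the element of
$X$, and put $\tau^*=\bot$ if there is none.

Condition on the coins of all unaffected tests and on all vetoes except
$(g,\tau^*)$. These coins have the same law under $v$ and $v'$. The
membership of each element in $F$ is now either decided, or equivalent to its
affected test passing and not being cancelled by $(g,\tau^*)$.

Consequently, the event $\{X\subseteq F,\ F\cap Y=\varnothing\}$ is either
impossible under both valuations or has the following form. The test $\tau^*$
must pass, unless $\tau^*=\bot$. In addition, every test in a certain set
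$\mathcal B$ of affected tests must fail or be cancelled by $(g,\tau^*)$.
Here $\tau^*\notin\mathcal B$, and $\mathcal B$ is determined by $X$, $Y$,
and the conditioned coins. The conditional probability of the event is
\[
 (1-e^{-y_{\tau^*}})\bigl(\eta+(1-\eta)e^{-H}\bigr),
 \qquad H=\sum_{\tau\in\mathcal B}y_\tau,
\]
with the first factor omitted if $\tau^*=\bot$.

Both $y_{\tau^*}$ and $H$ change by a factor of at most $e^\gamma$. The
function $1-e^{-y}$ is increasing and concave and vanishes at zero, so the
first factor also changes by at most $e^\gamma$. The second factor is
constant if $\mathcal B$ is empty. Otherwise,
\[
 \left|\frac{d\log(\eta+(1-\eta)e^{-H})}{d\log H}\right|
 \le H\min\left\{1,\frac{e^{-H}}{\eta}\right\}\le\log\frac1\eta,
\]
because $\log(1/\eta)\ge1$ and $He^{-H}$ decreases for $H\ge1$. The logarithm
of the conditional probability therefore changes by at most
$\gamma(1+\log(1/\eta))=\varepsilon$. Averaging over the conditioned coins
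completes the proof.
\end{proof}

\subsection{Certifying preferences by heaps}
Comparing an agent's own bundle directly with every other bundle would use
its goods $k-1$ times. A heap uses each bundle at most three times.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a rooted binary tree with $k$ nodes and height
$h=\lfloor\log_2k\rfloor$. It has maximum degree at most three, so its edges
split into three matchings. A \emph{certified outcome} is an outcome in
$\Omega$ together with, for each agent, a placement of the $k$ bundles on the
$k$ nodes with her own bundle at the root. The set $\Omega'$ of certified
outcomes is public.

The tests are the triples $(d,P,Q)$, where $0\le d<h$ and $P,Q$ are among the
$N$ bundles. Let $s$ be the integer $s_0$ of Lemma~\ref{lem:disjoint} for
$T=hN^2$, privacy parameter $\varepsilon/3$, and failure probability
$\beta/(3n)$. Put
\[
 b_d=r+(2d+1)s,\qquad a_0=s,\qquad a_d=b_d\quad\text{for }d\ge1.
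\]
For a given agent, the test $(d,P,Q)$ has support $P\cup Q$ and loss
$\gap_{a_d,b_d}(P,Q)$, computed from her valuation. An edge of her tree
receives this test if its upper node has depth $d$ and holds $P$, and its
lower node holds $Q$.

\emph{Privacy.}
The tests on one matching have disjoint supports. Apply
Lemma~\ref{lem:disjoint} independently to the three matchings and intersect
the resulting filters. By Lemma~\ref{lem:rules}(i), this gives an
$\varepsilon$-private filter for each agent. Apply
Proposition~\ref{prop:search} on $\Omega'$ and discard the placements.

\emph{Existence of a certificate.}
Let $x^*\in\Omega$ be EF$r$ for the truncated profile, and fix agent $i$.
Place her own bundle at the root, and distribute the other bundles arbitrarily
among the child subtrees according to their sizes. In a subtree whose root
has depth $d\ge1$, place at that root the assigned bundle maximizing
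$v_i^{-b_d}$, and continue recursively. Tests at depth $d\ge1$ have loss zero
by this choice. Tests at depth zero have loss zero because
$v_i^{-s}(A_{\pi(i)})\ge v_i^{-(r+s)}(A_j)$ for every $j$.

\emph{Fairness.}
With probability at least $1-\beta$, all $3n$ applications of
Lemma~\ref{lem:disjoint} succeed. The intersection of the filters is then
nonempty, and every test of the selected element has loss at most $s$. Let
$P_0,P_1,\ldots,P_d$ be the bundles on a downward path from the root in agent
$i$'s tree, with $d\ge1$. The tests along this path give
\[
 v_i(P_0)\ge v_i^{-(r+2s)}(P_1)\ge v_i^{-(r+4s)}(P_2)\ge\cdots
 \ge v_i^{-(r+2ds)}(P_d).
\]
Every other bundle is reached by such a path with $d\le h$, so the outcome is
EF$(r+2hs)$.
\end{proof}

\section{Lower bound}\label{sec:lower}
The need for $\log m$ was shown by \citet[Theorem~4.9]{MS25}, and the need
for $\log(1/\beta)$ follows from the lower bound of \citet{Dup26}. For
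completeness, we give a short packing argument that yields both in one
explicit parameter range.

\begin{theorem}[Connected lower bound]\label{thm:lower}
Put $\Lambda=\log(m/\beta)/\varepsilon$ and suppose $m\ge100n^2\Lambda^2$. If
an entry-level $\varepsilon$-DP mechanism returns a connected EF$c$
allocation with probability at least $1-\beta$ on every binary additive
profile, then $c\ge\Lambda/32$.
\end{theorem}
\begin{proof}
We may assume $c\le\Lambda$. Note that $1\le\Lambda\le\sqrt m/20$. At the
right end of the line, reserve a separate interval of $nc+1$ goods for each
agent $i\ge3$. She values exactly the goods in her interval. These intervals
use at most $2n^2\Lambda\le m/2$ goods. In the remaining left part, choose
disjoint intervals $S_1,\ldots,S_M$ of $3c+1$ goods each, with
\[
 M\ge\left\lfloor\frac{m}{8\Lambda}\right\rfloor\ge2\sqrt m+1.
\]
In profile $V_j$, agents $1$ and $2$ both value exactly the goods in $S_j$.

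Consider a connected EF$c$ allocation for $V_j$. For each $i\ge3$, some
bundle contains at least $c+1$ of her valued goods, so her own bundle must
contain one. By connectivity, at most one of these agents also receives a
good in the left part. Hence at most three bundles meet $S_j$, and one of
them contains at least $c+1$ of its goods. Agents $1$ and $2$ must therefore
both receive a good in $S_j$. In particular, $c\ge1$.

Let $\mathcal E_j$ be the event that the output is connected and that both
$A_1$ and $A_2$ meet $S_j$. Two disjoint intervals cannot both meet each of
two other disjoint intervals, so these events are disjoint. The profiles
$V_1$ and $V_j$ differ in at most $4(3c+1)\le16c$ entries. Applying privacy
once for each entry gives
\[
 \beta\ge\sum_{j=2}^M\Prob[\mathcal M(V_1)\in\mathcal E_j]
 \ge(M-1)e^{-16c\varepsilon}(1-\beta)\ge\sqrt m\,e^{-16c\varepsilon}.
\]
Thus $16c\varepsilon\ge\log(\sqrt m/\beta)\ge\varepsilon\Lambda/2$.
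\end{proof}

\appendix
\section{Sampling and running time}
The supremum in \eqref{eq:sketchlaw} is a maximum over the at most $4m^3$
levels chosen in the proof of Lemma~\ref{lem:sketch}. A sampled filter from
Section~\ref{sec:connected} is specified by its sketches and retained tuples.
This description has expected size polynomial in $n$, $m$, and $1/\beta$.
Membership in the filter can be checked from it without further access to the
valuation.

We make no polynomial-time claim. Evaluating truncations of a general
monotone valuation may require enumerating deletion sets, and both mechanisms
find the first commonly accepted outcome by exhaustive search. The sampled
filters and the running time are not part of the published output.

\end{document}
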